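\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\err}{err}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Rp}{\mathbb{R}_{>0}}

\title{A Newton iteration that squares the error of\\ Sinkhorn scaling with deletions and insertions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

This report studies how fast one can compute the Sinkhorn scaling with deletions and insertions of Brun, Ga\"uz\`ere, Bougleux and Yger~\cite{BGBY}. The input is a nonnegative $(n+1)\times(m+1)$ matrix. Its last column scores the deletion of each element of a first set, and its last row scores the insertion of each element of a second set. One looks for positive factors $x_i$ and $y_j$ which, applied to the first $n$ rows and the first $m$ columns, give each of them the sum $1$. The resulting $\epsilon$ bi-stochastic matrix is a differentiable substitute for a partial assignment. When it serves as a layer of a neural network, the number of iterations is the depth of that layer.

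In~\cite{BGBY} the factors are obtained by alternating normalizations. No rate is given, the last row and column are assumed positive, and weaker hypotheses are left to future work. Alternating normalization can be arbitrarily slow, even for $n=m=1$ and from a point within a factor $2$ of the solution (Section~\ref{sec:opt}). See~\cite{Wang} for the sharp sublinear rate of the ordinary Sinkhorn algorithm.

Newton methods are a natural remedy~\cite{KR,BCLW}, but their known quadratic convergence holds only in a neighborhood of the solution which depends on the matrix. Global bounds have been obtained by restricting the steps. The box-constrained methods of~\cite{CMTV,ALOW} use on the order of $\log\kappa\cdot\log(1/\delta)$ constrained quadratic minimizations, where $\kappa$ is the range of the scaling factors and $\delta$ is the error. The interior point method of~\cite{CMTV} uses a number of iterations polynomial in the size of the matrix.

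We show that, once deletions or insertions are present, the steps need no restriction. Let $F$ be the map which performs one row and one column normalization on $y$, and let $y^*$ be its fixed point. Start from any point at which all column sums are at least $1$; the entrywise inverse of a positive last row is such a point. Then the plain Newton iterates $y^{(p)}$ for the equation $y=F(y)$ decrease to $y^*$, and
\begin{equation}\label{eq:intro}
 \rho_{p+1}\le\rho_p^2\quad\text{for all }p\ge0,
 \qquad\text{where}\quad
 \rho_p=\max_j\frac{y^{(p)}_j-y^*_j}{y^{(p)}_j}<1 .
\end{equation}
The relative error is squared from the first step on. The inequality involves neither the size of the matrix, nor its entries, nor a spectral gap. Each step solves one symmetric diagonally dominant linear system. We also obtain the following results.
\begin{itemize}
\item Ordinary matrix scaling takes $\lceil\log_2(2\kappa/\delta)\rceil$ linear systems, from any starting point. The product $\log\kappa\cdot\log(1/\delta)$ thus becomes a sum. For positive matrices the dependence on the error drops to $\log\log(1/\delta)$.
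\item With approximate solves, a matrix with $N$ nonzero entries is scaled in time $\widetilde O(N\log(\kappa/\delta)\log(1/\delta))$, against $\widetilde O(N\log\kappa\log^2(1/\delta))$ in~\cite{CMTV}. Zeros are allowed in the last row and column, which answers the question of~\cite{BGBY} for this algorithm.
\item The convergence theorems extend to the scaling of every real stable polynomial with nonnegative coefficients, with no dependence on the degree or the number of variables. This includes frame scaling and maximum entropy distributions on spanning trees.
\item On the class of maps for which we prove~\eqref{eq:intro}, no deterministic method based on local information can improve the term $\log\kappa$ by more than a factor $O(\log\log\kappa)$.
\end{itemize}
All bounds count exact arithmetic operations. They do not supersede the algorithms whose cost is independent of $\kappa$, such as the strongly polynomial ones of~\cite{LSW,DR} or the almost linear one of~\cite{CKLPGS} for quasi-polynomially bounded data and accuracy.

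Several ingredients are known. The fixed point formulation is Menon's~\cite{Menon}. Monotone convergence of Newton's method for concave maps is classical~\c{}\cite{OR}, but comes without a global rate. Aristodemo and Gemignani~\cite{AG} linearize the ordinary Sinkhorn map and take the Perron vector of its Jacobian. Etessami, Stewart and Yannakakis~\cite{ESY} prove that Newton's method halves a weighted error for the quadratic systems of branching processes, which is the closest analogue of~\eqref{eq:intro} that we know. The new point is that $y\mapsto1/F(1/y)$ is concave as well. This second concavity bounds the Newton step from below by the unknown error. Deletions or insertions are essential: without them $F$ is homogeneous, and $0$ always solves the Newton equation.

Section~\ref{sec:def} fixes the notations and Section~\ref{sec:exist} treats existence and uniqueness. Section~\ref{sec:algo} proves~\eqref{eq:intro}. Sections~\ref{sec:classical} to~\ref{sec:opt} prove the four results above, in order.

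\section{Definitions and notations}\label{sec:def}

Products, quotients, logarithms and inequalities of vectors are entrywise. We write $\one$ for the vector of ones and $\|\cdot\|$ for the $\ell_1$ norm of a vector.

\begin{definition}[$\epsilon$-scaling]
Consider a nonnegative matrix $\left(\begin{smallmatrix}A&a\\ b^T&1\end{smallmatrix}\right)$ with no zero row or column, where $A$ is $n\times m$, and targets $r\in\Rp^n$, $c\in\Rp^m$. For $y\in\Rp^m$ put
\[
 x=\frac{r}{a+Ay},\qquad B_{ij}=x_iA_{ij}y_j,\qquad
 \gamma(y)=y\,(b+A^Tx),\qquad F(y)=\frac{c}{b+A^Tx}.
\]
We call $F$ the Sinkhorn map. An $\epsilon$-scaling is a vector $y$ such that $F(y)=y$.
\end{definition}

The scaled matrix is $\left(\begin{smallmatrix}B&ax\\ (by)^T&1\end{smallmatrix}\right)$. Its first $n$ row sums are $r$, its first $m$ column sums are $\gamma(y)$, and $y/F(y)=\gamma(y)/c$. The problem of~\cite{BGBY} is the case $r=\one$, $c=\one$. Ordinary matrix scaling is the case $a=0$, $b=0$, $\|r\|=\|c\|$. We set
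\[
 \err(y)=\frac{\|\gamma(y)-c\|}{\|c\|},\qquad \Lambda=\frac{\|r\|+\|c\|}{\min_jc_j}.
\]

\begin{definition}[Doubly concave map]
A $C^1$ map $F:\Rp^m\to\Rp^{m'}$ is doubly concave if all the coordinates of $F$ and of $F^\dagger(y)=1/F(1/y)$ are concave. Its elasticity matrix is
\[
 P(y)_{jk}=\frac{y_k\,\partial_kF_j(y)}{F_j(y)} .
\]
When $m'=m$, the map is leaky if $P(y)$ has spectral radius less than $1$ for all $y$.
\end{definition}

\begin{definition}[Upper and lower points]
A vector $y\in\Rp^m$ is an upper point of $F$ if $F(y)\le y$, and a lower point if $F(y)\ge y$.
\end{definition}

\begin{lemma}\label{lem:basic}
(i) If $F$ is doubly concave and $P=P(y)$, then for all $u,w\in\Rp^m$
\begin{align}
 F(yu)/F(y)&\le\one+P(u-\one),\label{eq:up}\\
 F(y)/F(y/w)&\le\one+P(w-\one).\label{eq:low}
\end{align}
Moreover $P\ge0$ and $P\one\le\one$. The map $F$ is nondecreasing, and $F(ty)\le tF(y)$ for $t\ge1$.

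(ii) Positive constants, coordinates, and weighted arithmetic, geometric and harmonic means are doubly concave. Positive multiples and compositions of doubly concave maps are doubly concave.

(iii) The Sinkhorn map is doubly concave. It is leaky if every connected component of the bipartite graph of $A$ contains a row with $a_i>0$ or a column with $b_j>0$.
\end{lemma}

\begin{proof}
(i) Inequalities~\eqref{eq:up} and~\eqref{eq:low} are the tangent inequalities of $F$ at $y$ and of $F^\dagger$ at $1/y$, where the two maps have the same elasticity matrix. The left side of~\eqref{eq:up} is positive. Letting $u_k\to\infty$ gives $P\ge0$, and letting $u\to0$ gives $P\one\le\one$. The choice $u=t\one$ gives the last claim.

(ii) The three means are concave. The operation $\dagger$ exchanges the arithmetic and harmonic means and preserves the geometric one. For compositions, use $(G\circ F)^\dagger=G^\dagger\circ F^\dagger$ and the monotonicity of $G$ and $G^\dagger$.

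(iii) Each $1/x_i$ is a multiple of an arithmetic mean of $1,y_1,\dots,y_m$. Each $F_j$ is a multiple of a harmonic mean of $1,1/x_1,\dots,1/x_n$. So (ii) applies. Differentiation gives
\begin{equation}\label{eq:P}
 P=\diag(1/\gamma)\,B^T\diag(1/r)\,B,\qquad
 \one-P\one=\frac{by+B^T(ax/r)}{\gamma}.
\end{equation}
Under the stated hypothesis, every index leads, through positive entries of $P$, to a row of $P$ with sum less than $1$. Hence $P^k\to0$.
\end{proof}

\section{Existence and uniqueness}\label{sec:exist}

In this section and the next, $F:\Rp^m\to\Rp^m$ is doubly concave and leaky. Let $y$ be an upper point, $q=y/F(y)\ge\one$ and $P=P(y)$. The Newton iterate $y^+$ is the solution of $y^+=F(y)+F'(y)(y^+-y)$. This equation can be written as
\begin{equation}\label{eq:newton}
 y^+=y(\one-d),\qquad(\diag(q)-P)\,d=q-\one .
\end{equation}
The following lemma is the classical monotone Newton argument~\cite{OR}.

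\begin{lemma}\label{lem:mono}
The matrix $M=\diag(q)-P$ has a nonnegative inverse. The vector $y^+$ is an upper point with $0<y^+\le F(y)\le y$. Every lower point $z$ satisfies $z\le y^+$.
\end{lemma}

\begin{proof}
Since $0\le\diag(1/q)P\le P$, we have
\[
 M^{-1}=\sum_{k\ge0}\big(\diag(1/q)P\big)^k\diag(1/q)\ge0 .
\]
Thus $d\ge0$ and $\one-d=M^{-1}(\one-P\one)$. This last vector is positive, because $M^{-1}$ has the same zero pattern as $\sum_kP^k$ and $\sum_kP^k(\one-P\one)=\one$.

Equation~\eqref{eq:newton} gives $y^+=F(y)(\one-Pd)\le F(y)$. By~\eqref{eq:up} with $u=\one-d$, it also gives $F(y^+)\le y^+$. Finally, write a lower point as $z=y(\one-v)$. Then $z\le F(z)\le F(y)(\one-Pv)$, that is $Mv\ge q-\one$. Hence $v\ge d$.
\end{proof}

\begin{theorem}\label{thm:exist}
The map $F$ has a fixed point if and only if it has a lower point and an upper point. The fixed point is then unique. It lies above all lower points and below all upper points.
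\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, every lower point is below every upper point. A fixed point is of both kinds, which gives necessity, uniqueness and the last claim. If $z$ is a lower point and $y$ an upper point, the iterates of $y$ under $F$ decrease and stay above $z$. Their limit is a fixed point.
\end{proof}

For the Sinkhorn map, $c/b$ is an upper point if $b>0$, and $c/(b+A^T(r/a))$ is a lower point if $a>0$.

\section{A constructive algorithm}\label{sec:algo}

The next lemma is the key estimate. It compares $y$ with an arbitrary upper point, because in Section~\ref{sec:classical} there will be no fixed point.

\begin{lemma}\label{lem:key}
Let $y$ and $z$ be upper points with $y\le tz$, where $t\ge1$. Then
\[
 d\ge\frac{y/z-\one}{2t-1}\qquad\text{and}\qquad y^+\le\frac{t^2}{2t-1}\,z .
\]
\end{lemma}

\begin{proof}
Put $w=y/z$. By~\eqref{eq:low} and $F(z)\le z$,
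\[
 \one+P(w-\one)\ge F(y)/F(z)\ge F(y)/z=w/q .
\]
Therefore
\[
 M(w-\one)\le q(w-\one)-\frac wq+\one
 =(q-\one)\Big(w+\frac wq-\one\Big)\le(2t-1)(q-\one),
\]
where the last step uses $q\ge\one$ and $0<w\le t\one$. Applying $M^{-1}\ge0$ gives $w-\one\le(2t-1)d$. Then, for each $j$,
\[
 \frac{y^+_j}{z_j}=w_j(1-d_j)\le\frac{w_j(2t-w_j)}{2t-1}\le\frac{t^2}{2t-1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:main}
Let $F$ be doubly concave and leaky, with fixed point $y^*$. From any upper point $y^{(0)}$, the Newton iterates $y^{(p)}$ are well defined and decrease to $y^*$. The errors $\rho_p=\max_j(1-y^*_j/y^{(p)}_j)$ satisfy
\[
 \rho_{p+1}\le\rho_p^2\qquad(p\ge0).
\]
In particular, if $y^{(0)}\le\kappa y^*$ and $0<\delta\le1/3$, then $\rho_p\le\delta$ as soon as
\[
 p\ge\log_2\kappa+\log_2\ln(1/\delta).
\]
Moreover, the largest coordinate $\bar d$ of the step $d$ computed at $y^{(p)}$ satisfies
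\begin{equation}\label{eq:stop}
 \bar d\le\rho_p\le\bar d/(1-\bar d).
\end{equation}
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:mono}, the iterates are decreasing upper points which lie above $y^*$. Apply Lemma~\ref{lem:key} with $z=y^*$ and $t=\max_jy^{(p)}_j/y^*_j=1/(1-\rho_p)$. It gives
\[
 \rho_{p+1}\le1-\frac{2t-1}{t^2}=\Big(1-\frac1t\Big)^2=\rho_p^2 .
\]
Hence $\rho_p\le(1-1/\kappa)^{2^p}\le\exp(-2^p/\kappa)$. The same lemma gives $\bar d\ge(t-1)/(2t-1)=\rho_p/(1+\rho_p)$. Finally $y^{(p+1)}\ge y^*$ gives $\bar d\le\rho_p$.
\end{proof}

By~\eqref{eq:stop}, a small step certifies a small error, whatever the matrix. This is false for alternating normalization.

For the Sinkhorn map, \eqref{eq:P} turns~\eqref{eq:newton} into the symmetric diagonally dominant system
\begin{equation}\label{eq:system}
 \big(\diag(\gamma^2/c)-B^T\diag(1/r)B\big)\,d=\gamma^2/c-\gamma .
\end{equation}
Figure~\ref{fig:code} gives the algorithm in the setting of~\cite{BGBY}. Each iterate is a smooth rational function of the entries.

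\begin{figure}[ht]
\begin{verbatim}
def newton_scaling(S, delta):
    A, a, b = S[:-1,:-1], S[:-1,-1], S[-1,:-1]
    y = 1/b
    while True:
        B = A*y / (a + A@y)[:,None]
        g = b*y + B.sum(0)
        d = torch.linalg.solve(torch.diag(g*g) - B.T@B, g*g - g)
        y = y*(1 - d)
        if d.max() <= delta:
            return 1/(a + A@y), y
\end{verbatim}
\caption{The Newton iteration for $r=\one$, $c=\one$ and $a,b>0$.}\label{fig:code}
\end{figure}

\begin{corollary}\label{cor:eps}
Let $r=\one$, $c=\one$ and $a,b>0$. Let $\sigma=\min_jb_jy^*_j$ be the smallest insertion entry of the limit matrix. After $p$ steps from $y^{(0)}=1/b$, the ratio of each nonzero entry of the scaled matrix to its limit lies in $[1-\rho_p,(1-\rho_p)^{-1}]$, and
\[
 \rho_p\le(1-\sigma)^{2^p},\qquad
 \frac1\sigma\le1+\max_j\sum_i\frac{A_{ij}}{a_ib_j}.
\]
\end{corollary}

\begin{proof}
Here $\rho_0=1-\sigma$. The bound on $\sigma$ comes from the lower point $1/(b+A^T(1/a))$. If $y^*\le y\le ty^*$, then $x^*/t\le x\le x^*$, which gives the claim on the entries.
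\end{proof}

For instance, if the entries are $e^{s_{ij}/\tau}$ with similarities $s_{ij}\in[0,1]$, then $O(1/\tau+\log(n+1)+\log\log(1/\delta))$ steps suffice.

The gradient converges at the same doubly exponential speed. Let $\theta$ be the vector of logarithms of the nonzero entries of $A,a,b$. Put $\Gamma(y)=\partial\ln F(y)/\partial\theta$ and $J(y)=(I-P(y))^{-1}\Gamma(y)$. By the implicit function theorem, $J(y^*)=\partial\ln y^*/\partial\theta$. Applying $J(y)^T$ to a vector costs one more linear system.

\begin{proposition}
In the setting of Corollary~\ref{cor:eps}, if $y^*\le y\le ty^*$ then
$\|J(y)-J(y^*)\|_{\infty\to\infty}\le4(t^2-1)/\sigma^2$.
\end{proposition}

\begin{proof}
Let $(\mu_{ik})_{k\le m+1}$ be row $i$ of the scaled matrix. Let $(\pi_{ij})_{i\le n+1}$ be its column $j$ divided by $\gamma_j$. Both are probability vectors. With $y_{m+1}=1$,
\[
 \mathrm d\ln F_j=-\sum_{i\le n+1}\pi_{ij}\,\mathrm d\theta_{ij}
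 +\sum_{i\le n}\sum_{k\le m+1}\pi_{ij}\mu_{ik}\,(\mathrm d\theta_{ik}+\mathrm d\ln y_k).
\]
Each $\pi_{ij}$ and $\mu_{ik}$ is within a factor $t$ of its value at $y^*$, and $\pi_{n+1,j}\ge\sigma$. Mark the values at $y^*$ with a star. The $\infty\to\infty$ norms of $P-P^*$, $\Gamma-\Gamma^*$, $(I-P)^{-1}$ and $J^*$ are then at most $t^2-1$, $2(t^2-1)$, $1/\sigma$ and $2/\sigma$. The claim follows from
$J-J^*=(I-P)^{-1}\big(\Gamma-\Gamma^*+(P-P^*)J^*\big)$.
\end{proof}

\section{From $\epsilon$ bi-stochastic to bi-stochastic matrices}\label{sec:classical}

When $a=0$ and $b=0$, the Sinkhorn map is homogeneous and is not leaky. We add an artificial insertion row. The Newton iteration then drives this row to zero, and the bound on its entries halves at each step.

\begin{theorem}\label{thm:hom}
Let $F$ be doubly concave and homogeneous of degree one, with a fixed point $z$. Let $y^{(0)}>0$ be arbitrary, and let $\kappa$ be the ratio of the largest to the smallest coordinate of $y^{(0)}/z$. The Newton iterates of
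\[
 \widetilde F=\big(1/y^{(0)}+1/F\big)^{-1},
\]
started at $y^{(0)}$, satisfy $y^{(p)}/F(y^{(p)})\ge(1-\kappa2^{-p})\one$. For ordinary matrix scaling this gives
\[
 \gamma(y^{(p)})\ge(1-\kappa2^{-p})\,c\qquad\text{and}\qquad\err(y^{(p)})\le2\kappa\,2^{-p}.
\]
\end{theorem}

\begin{proof}
The map $\widetilde F$ is doubly concave by Lemma~\ref{lem:basic}. Its elasticity matrix is $\diag(\widetilde F/F)P$ with $\widetilde F<F$, so it is leaky. The vector $y^{(0)}$ is an upper point of $\widetilde F$, and so is $sz$ for every $s>0$.

Let $y$ be an upper point with $y\le tz$. For $0<s\le t$, Lemma~\ref{lem:key} applied to $sz$ gives $y^+\le t^2z/(2t-s)$. Letting $s\to0$ gives $y^+\le tz/2$. By induction, $y^{(p)}\le\kappa2^{-p}y^{(0)}$. Since $y^{(p)}$ is an upper point of $\widetilde F$,
\[
 \one\le y^{(p)}/y^{(0)}+y^{(p)}/F(y^{(p)}),
\]
which proves the first claim. For ordinary matrix scaling, $y/F(y)=\gamma/c$ and $\|\gamma\|=\|c\|$. Hence $\|\gamma-c\|=2\|(c-\gamma)_+\|$.
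\end{proof}

Note that the algorithm does not need to know $\kappa$. For positive matrices, we recover quadratic convergence by letting one column play the role of the deletions.

\begin{theorem}\label{thm:pos}
Consider ordinary matrix scaling with $A>0$ and $m\ge2$. Let $\nu$ be the ratio of the largest to the smallest entry of $A$, and let $0<\delta\le1/3$. After at most
\[
 3\log_2\nu+2\log_2\Lambda+\log_2\ln(1/\delta)+3
\]
Newton steps, one obtains $y$ such that $(1-\delta)y\le y^*\le y$ for an exact scaling $y^*$.
\end{theorem}

\begin{proof}
Exact scalings exist for all positive targets with equal sums~\cite{Sinkhorn}. For any $y$ we have $y/\gamma(y)=1/(A^Tx)$. Hence
\begin{equation}\label{eq:ratio}
 \text{any two coordinates of }y/\gamma(y)\text{ are within a factor }\nu .
\end{equation}
Assume that $c_m$ is the largest coordinate of $c$. Put $c'_m=c_m/2$ and $c'_j=(1+\beta)c_j$ for $j<m$, with $\beta$ chosen so that $\|c'\|=\|c\|$. Then $\beta\ge1/(2m-2)$.

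Apply Theorem~\ref{thm:hom} with target $c'$ and $y^{(0)}=c'$. By~\eqref{eq:ratio} we have $\kappa\le\nu$. Since $\Lambda\ge2m$, after $\lceil\log_2(\nu\Lambda)\rceil$ steps we get $y$ with $\gamma(y)\ge(1-\frac1{2m})c'$. Thus $\gamma_j\ge c_j$ for $j<m$, and $\gamma_m\ge c_m/4$.

Now freeze $y_m$ and regard $(A_{im}y_m)_i$ as a deletion column. The Sinkhorn map of the other columns, with targets $c_1,\dots,c_{m-1}$, is leaky, and $(y_j)_{j<m}$ is an upper point. Its fixed point is $(y^*_j)_{j<m}$, where $y^*$ is the exact scaling with $y^*_m=y_m$. By~\eqref{eq:ratio},
\[
 \frac{y_j}{y^*_j}\le\nu^2\,\frac{\gamma_j}{\gamma_m}\,\frac{c_m}{c_j}\le\frac{4\nu^2\|c\|}{c_j}\le2\nu^2\Lambda .
\]
By Theorem~\ref{thm:main}, $\lceil\log_2(2\nu^2\Lambda\ln(1/\delta))\rceil$ further steps suffice.
\end{proof}

\section{A nearly linear time algorithm}\label{sec:time}

We now allow arbitrary $a,b\ge0$, and we do not assume that an exact scaling exists. Let $N$ be the number of nonzero entries of the input.

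We use the following known result~\cite{ST,KS}. Let $Lv=f$ be a positive definite, symmetric, diagonally dominant system with $O(N)$ nonzero entries. In time $O(N\log^{O(1)}N\log(1/\xi))$ one finds, with high probability, a vector $\tilde v$ such that $\|\tilde v-v\|_L\le\xi\|v\|_L$, where $\|v\|_L^2=v^TLv$. Below, $\widetilde O$ hides factors polylogarithmic in $N$, $\Lambda$ and $\log(\kappa/\delta)$.

\begin{theorem}\label{thm:time}
Let $0<\delta\le1/2$ and $\kappa\ge2$ be given. Suppose that some $z\in[1/\kappa,\kappa]^m$ has $\err(z)\le\delta$. Then a vector $y$ with $\err(y)\le12\delta$ can be computed, with high probability, in time $\widetilde O(N\log(\kappa/\delta)\log(1/\delta))$.
\end{theorem}

\begin{proof}
\emph{The algorithm.} Replace $b$ by $\tilde b=b+(\delta/\kappa)c>0$. The column sums become $\tilde\gamma(y)=\gamma(y)+(\delta/\kappa)cy$, and the Sinkhorn map is leaky for every target. Put
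\[
 K=\lceil5\ln(2\kappa^2/\delta^2)\rceil,\qquad\eta=\frac{\delta}{4K},\qquad
 \lambda_p=(1+\eta)^{2(K-p)}\le1+\delta .
\]
We start from $y^{(0)}=\lambda_0c/\tilde b$ and maintain $\tilde\gamma(y^{(p)})\ge\lambda_pc$. For $p<K$, let $F$ be the Sinkhorn map with insertion row $\tilde b$ and target $c'=\lambda_pc/(1+\eta)$. Let $d$ be its Newton step at $y=y^{(p)}$. We compute $\tilde d$ with $\|\tilde d-d\|_\infty\le\eta/2$ and set
\[
 y^{(p+1)}=y\big(\one-\tilde d/2+\eta\one/4\big).
\]
The midpoint $y'=(y+y^+)/2$ is at least $y/2$, so $y'\le y^{(p+1)}\le(1+\eta)y'$. By~\eqref{eq:up}, $F(y')\le(F(y)+y^+)/2\le y'$. Hence $F(y^{(p+1)})\le(1+\eta)y^{(p+1)}$, which is the invariant for $p+1$.

\emph{The error.} Let $\hat c=\max(\lambda_0c,\tilde\gamma(z))$. Then $\hat c\le(1+\delta)c+(\gamma(z)-c)_+$, so $\|\hat c\|\le(1+2\delta)\|c\|$. For the target $\hat c$, the vector $z$ is a lower point and $\hat c/\tilde b$ is an upper point. Theorem~\ref{thm:exist} gives $\hat z\ge z$ with $\tilde\gamma(\hat z)=\hat c$. This $\hat z$ is an upper point for all the targets $c'$ used above.

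We have $y^{(0)}\le t_0\hat z$ with $t_0=2\kappa^2/\delta$. Since $t^2/(2t-1)\le(t+1)/2$ for $t\ge1$, Lemma~\ref{lem:key} gives $y^{(p)}\le t_p\hat z$, where $t_{p+1}=(1+\eta)(3t_p+1)/4$. As $\eta\le1/15$, we get $t_{p+1}-1\le\frac45(t_p-1)+\eta$. Therefore $t_K\le1+2\delta$.

The total
\[
 T(y)=\|\gamma(y)\|=b^Ty+\sum_i\frac{r_i(Ay)_i}{a_i+(Ay)_i}
\]
is nondecreasing in $y$, and $T(ty)\le tT(y)$ for $t\ge1$. The same holds for $\|\tilde\gamma(y)\|$. Since $\tilde\gamma(y^{(K)})\ge c$,
\[
 \|\tilde\gamma(y^{(K)})-c\|\le t_K\|\hat c\|-\|c\|\le6\delta\|c\| .
\]
Also $(\delta/\kappa)c^T\hat z=\|\hat c\|-T(\hat z)\le\|\hat c\|-T(z)\le3\delta\|c\|$. Thus $\|\tilde\gamma(y^{(K)})-\gamma(y^{(K)})\|\le6\delta\|c\|$, and $\err(y^{(K)})\le12\delta$.

\emph{The cost.} Put $\omega=\tilde\gamma^2/c'-\tilde\gamma$. System~\eqref{eq:system} is the Schur complement of the sparse diagonally dominant system
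\[
 Lv=\begin{pmatrix}0\\ \omega\end{pmatrix},\qquad
 L=\begin{pmatrix}\diag(r)&-B\\-B^T&\diag(\tilde\gamma+\omega)\end{pmatrix},
\]
and $d$ is the second block of $v$. We have $\|v\|_L^2=\omega^Td\le\|\omega\|$. The matrix $L-\diag(0,\omega)$ is still diagonally dominant, hence positive semidefinite. A solve of accuracy $\xi$ therefore gives
\[
 \omega_j(\tilde d_j-d_j)^2\le\xi^2\|\omega\|\qquad\text{for all }j.
\]
The invariant gives $\omega\ge\eta c$. Since $y^{(p)}\le2y^{(0)}$, we have $\|\tilde\gamma\|\le4(\|r\|+\|c\|)$, and so $\|\omega\|\le16\Lambda^2\min_jc_j$. Hence $\xi=\eta^{3/2}/(8\Lambda)$ suffices for each of the $K$ solves.
\end{proof}

If $\kappa$ is unknown, one tries $\kappa=2,4,16,\dots$ and checks the error.

For $r=\one$ and $c=\one$, a suitable $z$ exists for every $\delta$ as soon as the matrix has a \emph{support} in the sense of~\cite{BGBY}, that is, some partial assignment uses only positive entries, its deletions and insertions included. Indeed, consider
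\[
 u\mapsto b^Te^u+\sum_i\ln\big(a_i+(Ae^u)_i\big)-\sum_ju_j .
\]
Keeping only the entries of that assignment shows that this function is bounded below. Its gradient $\gamma(e^u)-\one$ thus takes arbitrarily small values.

\section{From matrices to stable polynomials}\label{sec:stable}

A real polynomial $g$ is \emph{stable} if it does not vanish when all its variables have positive imaginary parts. To scale $g$ is to solve $y\nabla g(y)/g(y)=c$. This is the optimality condition for Gurvits' capacity~\cite{Gurvits}, and it determines the maximum entropy distribution with mean $c$ relative to the coefficients of $g$. The polynomial $g=\prod_i(a_i+(Ay)_i)$ corresponds to matrices with $r=\one$.

\begin{theorem}\label{thm:stable}
Let $g$ be a stable polynomial with nonnegative coefficients in which all $m$ variables occur. Let $b\ge0$ and $c>0$. Then $F=c/(b+\nabla g/g)$ is doubly concave. If $b>0$, it is leaky and $c/b$ is an upper point.
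\end{theorem}

\begin{proof}
Fix $j$ and put $f=g/\partial_jg$. We show that $f$ is doubly concave. The homogenization of a stable polynomial with nonnegative coefficients is stable~\cite[Theorem 4.5]{BBL}, and fixing a variable preserves double concavity. We may thus assume that $g$ is homogeneous. Then $f$ and $f^\dagger$ are homogeneous of degree one.

Let all coordinates of $\zeta$ lie in the open upper half-plane. As a polynomial in its $j$th variable, $g$ then has all its roots $\alpha$ in the closed lower half-plane. So $(\partial_jg/g)(\zeta)=\sum_\alpha1/(\zeta_j-\alpha)$ has nonpositive imaginary part. By conjugation, the sign is reversed when all coordinates lie in the lower half-plane.

Fix $y,v\in\Rp^m$, and let $\phi(s)$ be $f(y+sv)$ or $f^\dagger(y+sv)$. In both cases $\phi$ is a real rational function with nonnegative imaginary part on the upper half-plane. Such a function has the form
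\[
 \phi(s)=\alpha_0+\alpha_1s-\sum_l\frac{w_l}{s-s_l},\qquad w_l>0,\quad \alpha_0,\alpha_1,s_l\in\mathbb R .
\]
Since $\phi$ is finite on $[0,\infty)$, all $s_l$ are negative, so $\phi''(0)\le0$. The Hessians of $f$ and $f^\dagger$ at $y$ are thus nonpositive on positive directions. By homogeneity, $y$ lies in their kernels. Every direction is a positive vector minus a multiple of $y$, so both Hessians are negative semidefinite.

Finally, $F_j=c_j/(b_j+1/f)$ is doubly concave by Lemma~\ref{lem:basic}. If $b_j>0$, then $F_j<c_j/b_j$, and row $j$ of $P$ has sum at most $1/(1+b_jf)<1$.
\end{proof}

Theorem~\ref{thm:main} therefore applies whenever $b>0$ and a fixed point exists. For $b=0$ we obtain the following.

\begin{corollary}\label{cor:stable}
Assume in addition that $g$ is homogeneous and that $z\nabla g(z)/g(z)=c$ for some $z>0$. Let $\kappa=\max_jz_j/\min_jz_j$. From $y^{(0)}=\one$, $\lceil\log_2(2\kappa/\delta)\rceil$ Newton steps give $y$ with $\|y\nabla g(y)/g(y)-c\|\le\delta\|c\|$. Each step uses one evaluation of $g$ and of its first two derivatives, and one linear system.
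\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:hom} to $F=cg/\nabla g$. By Euler's identity, $y\nabla g/g$ and $c$ both sum to $\deg g$, so the last step of that proof is unchanged.
\end{proof}

Take for example $g(y)=\det(\sum_jy_jS_j)$, where the real matrices $S_j$ are nonzero and positive semidefinite, with a positive definite sum. This polynomial is stable, since a matrix with a positive definite imaginary part is invertible. Rank one matrices $S_j$ give frame scaling, also called the Forster transform, which was treated by a box-constrained method in~\cite{JLT}. Reduced edge Laplacians give maximum entropy distributions on spanning trees.

\section{Deviation from the optimal number of iterations}\label{sec:opt}

\subsection{Sharpness of the analysis}

Take $n=m=1$, $r=c=1$, $a=b=s$ and $A=1-s$, with $0<s<1/3$. Then $y^*=1$ and
\[
 y-F(y)=\frac{s(y-1)\big(1+(1-s)y\big)}{1+s(1-s)(y-1)} .
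\]
For $1\le y\le2$ this is at most $3s(y-1)$. From $y=2$, alternating normalization still has $y-1\ge(1-3s)^k$ after $k$ rounds. The Newton error is at most $2^{-2^p}$ after $p$ steps, for every $s$.

As $s\to0$, the function $(y-F(y))/s$ tends to $y^2-1$ together with its derivative. The Newton step thus tends to Heron's step $y\mapsto(y+1/y)/2$, which squares $(y-1)/(y+1)$. For $y\ge1$ this quantity lies between $(1-1/y)^2$ and $1-1/y$. In the limit we therefore have $\rho_p\ge\rho_0^{2^{p+1}}$. The bound $\rho_p\le\rho_0^{2^p}$ is sharp to within one iteration.

\subsection{A lower bound for all local methods}

A \emph{local query} at $y$ returns the germ of $F$ at $y$, hence its value and all its derivatives there. Given an upper point $y^{(0)}\le\kappa y^*$, Theorem~\ref{thm:main} finds $y^*$ within a factor $2$ with $\lceil\log_2\kappa\rceil$ local queries, in any dimension. The proof below uses a resisting oracle, in the manner of Nemirovski and Yudin~\cite{NY}.

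\begin{theorem}\label{thm:lb}
Consider a deterministic algorithm which, for every $m$, every smooth leaky doubly concave map on $\Rp^m$ with a fixed point $y^*$, and every given upper point $y^{(0)}\le\kappa y^*$, finds all coordinates of $y^*$ within a factor $2$. In the worst case it makes $\Omega(\log\kappa/\log\log\kappa)$ local queries.
\end{theorem}

\begin{proof}
\emph{The maps.} Let $K$ be a large integer. Put $m=2K$, $Q=K^3$, $\vartheta=K^{-2}$ and $R_k=Q^{2(K+1-k)}$ for $1\le k\le K$. Group the coordinates into $K$ pairs. A \emph{labelling} declares one coordinate of each pair high and the other low. We write $h_k$ and $l_k$ for their values, and $u=\ln y$. Define
\[
 \varphi_i(s)=Q\,l_i+\Big(\frac Q{h_i}+\frac1s\Big)^{-1},\qquad
 \Phi_i=\varphi_1\circ\dots\circ\varphi_i,\qquad\Phi_0=\mathrm{id}.
\]
Fix a smooth function $\chi:\mathbb R\to[0,1]$ which equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put $\chi_i=\chi(\ln(h_i/l_i))$ and $w_i=\chi_1\cdots\chi_{i-1}(1-\chi_i)$. For a coordinate $j$ of pair $k$, let $s_j=R_k$ if $j$ is high and $s_j=1/R_k$ if $j$ is low. Set
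\begin{gather*}
 G^\circ_j=\ln\Phi_{k-1}(s_j),\qquad
 G_j=G^\circ_j+\sum_{i<k}w_i\big(\ln\Phi_i(1)-G^\circ_j\big),\\
 \ln F_j=(1-\vartheta)G_j+\frac{\vartheta}{2m}\,\one^Tu .
\end{gather*}

\emph{The difference $G_j-G^\circ_j$ is small.} Fix $i<k$ and a real point with $\ln(h_i/l_i)\le2$. Let $u$ range over the complex polydisc of radius $1/2$ around this point. The sector $|\arg|\le1/2$ is closed under sums and inverses, and $|\alpha+\beta|\ge\max(|\alpha|,|\beta|)$ holds in it. This has two consequences for $s$ in the sector. First, $|\varphi_i(s)/(Ql_i)-1|\le e^3/Q^2$. Second, every $\varphi_{i'}$ satisfies $|s\varphi_{i'}'(s)/\varphi_{i'}(s)|\le1$, so $\ln\Phi_{i-1}(s)$ is $1$-Lipschitz in $\ln s$.

Both $\Phi_i(1)$ and $\Phi_{k-1}(s_j)$ have the form $\Phi_{i-1}(\varphi_i(s))$. Hence $\ln\Phi_i(1)-G^\circ_j=O(Q^{-2})$ on the polydisc. By Cauchy's estimates, the same bound holds for its partial derivatives in $u$ of order at most two at the center. The weight $w_i$ vanishes when $\ln(h_i/l_i)\ge2$, and its partial derivatives of order at most two are $O(1)$. Thus all partial derivatives of $G_j-G^\circ_j$ of order at most two are $O(K^{-5})$, everywhere.

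\emph{The map $F$ is doubly concave and leaky.} Put $V(p)=\diag(p)-pp^T$. By differentiation, $y\mapsto e^{G(\ln y)}$ is doubly concave if and only if
\[
 -V(\nabla G)\preceq\nabla^2G\preceq V(\nabla G).
\]
This holds for $G^\circ_j$ by Lemma~\ref{lem:basic}(ii). The map $V$ is concave for the order $\preceq$, and $V(\one/(2m))\succeq I/(4m)$. So $(1-\vartheta)G^\circ_j+\frac{\vartheta}{2m}\one^Tu$ satisfies both inequalities with a margin $\vartheta I/(4m)=I/(8K^3)$. Replacing $G^\circ_j$ by $G_j$ changes each side by $O(K^{-4})$ in operator norm. Hence $F$ is doubly concave for large $K$. The row sums of $P$ are at most $1-\vartheta/2+O(K^{-4})<1$, so $F$ is leaky.

\emph{The fixed point.} Consider the box where $|u_j-\ln s_j|\le1$ for all $j$. There all $\chi_i$ equal $1$, so $G=G^\circ$. Also $\varphi_i(s)=s(1+O(1/Q))$ for $i<k$ and $1/(2R_k)\le s\le2R_k$. Therefore
\[
 |\ln F_j-\ln s_j|=O(K/Q+\vartheta\ln R_1)=O(K^{-1}\ln K).
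\]
Thus $F$ maps the box into itself, and the box contains $y^*$ by Brouwer's theorem.

Let $y^{(0)}$ equal $R_1^2$ on the first pair and $R_1^4$ elsewhere. At this point $\chi_1=0$. So $G_j\le\ln R_1$ on the first pair, and $G_j=\ln\varphi_1(1)\le3\ln R_1$ elsewhere. It follows that $y^{(0)}$ is an upper point for every labelling. Moreover $y^{(0)}\le eR_1^5\,y^*$, and $\ln(eR_1^5)=O(K\ln K)$.

\emph{The adversary.} At the $i$th query, label pair $i$ so that $h_i\le l_i$ at the queried point. Then $\chi_i$ vanishes near that point. For $j$ in a pair $k>i$, we have there $G_j=\sum_{i'\le i}w_{i'}\ln\Phi_{i'}(1)$. For $j$ in a pair $k\le i$, the function $G_j$ involves only the first $k$ labels. The answer is thus determined by the first $i$ labels.

After at most $K-1$ queries, both labels of the last pair remain possible. The two corresponding fixed points differ on that pair by a factor at least $R_K^2/e^2>4$, so no output is correct for both. Taking the largest $K$ with $eR_1^5\le\kappa$ completes the proof.
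\end{proof}

\section{Conclusion}

With deletions or insertions, Newton's method for the Sinkhorn fixed point squares the relative error at every step (Theorem~\ref{thm:main}). The only properties used are that the map is leaky and that $F$ and $F^\dagger$ are concave. An artificial insertion row carries the method over to ordinary matrix scaling and to stable polynomials, where $\lceil\log_2(2\kappa/\delta)\rceil$ linear systems suffice (Theorem~\ref{thm:hom} and Corollary~\ref{cor:stable}).

Three questions remain open here. We have not studied floating point errors or run experiments. Theorem~\ref{thm:lb} concerns the whole class of doubly concave maps, so an algorithm which reads the matrix may need fewer than $\log\kappa$ linear systems. Finally, the proof of Lemma~\ref{lem:key} uses that $q$ and $w$ commute, and we do not know whether a similar bound holds for operator scaling, where both factors are matrices.

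\end{document}
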